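# Token similarity sets a threshold for expert balance under momentum-free Muon and pure gradient noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hayou and Nalisnick show that a random Mixture of Experts (MoE) router is balanced when its inputs are diverse, and argue that Muon's orthogonalized updates preserve this balance. We determine how much diversity the second claim needs, in a model where the loss prefers no expert. Hidden states are Gaussian in dimension $d$ with a shared mean and pairwise cosine $\rho$. Gates are sigmoids, expert outputs are orthonormal, and the gradient arriving at the layer is white noise. A top-$k$ router with $E\le d^{1-\varepsilon}$ experts is trained by Muon without momentum until it has moved by about its initial size. For batches of at least $d$ tokens and an effective horizon of at least $Ed^\varepsilon$ steps, with all sizes polynomial in $d$, the threshold is
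$$\rho_*=\max\{d^{-1/2},\,E/d\},$$
up to factors $d^{\varepsilon}$. Below it, every expert keeps its fair share at every step. Above it, all but $k+o(E)$ experts are idle at almost all steps. In the same model, sign descent can stay balanced where Muon collapses, and a centered Muon update stays balanced for all $\rho\le d^{-\varepsilon}$.

## 1. Introduction

Wang et al. [14] make two arguments about expert usage. At initialization, $1/\sqrt L$ depth scaling holds the cosine between hidden states at a constant, which limits the imbalance of a Gaussian router. During training, Muon [7] gives the router's rows orthonormal updates, so that no expert dominates a step. The second argument concerns the update, and leaves open whether the loads stay balanced.

There is reason to expect a limit. Router rows accumulate the hidden states routed to them [1], and these states often share a direction [15]. Hernanz [5] observes that this direction gives all tokens the same preference among experts, and asks what spreads the router's rows along it. Davis and Drusvyatskiy [4] show that such low-rank inputs favor spectral updates in one-step loss decrease. Lau and Su [8] and Li [10] test modified optimizers on routers. We know of no earlier theorem that determines when orthogonalized updates keep top-$k$ loads balanced on correlated inputs.

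We prove matching bounds in a model that isolates the optimizer, since its gradient has mean zero. The bounds cover the whole trajectory, including the feedback from top-$k$ selection to the gradient. Initialization is balanced for every $\rho\le d^{-\varepsilon}$, but training tolerates only the following similarities, up to factors $d^\varepsilon$. Here $v$ is the shared direction, the router moves by about its initial size, and the other assumptions are given in Sec. 1.1 and Prop. 2.

| Update (no momentum) | Balanced below | Collapsed above |
|---|---|---|
| Row normalization | $d^{-1/2}$ | $d^{-1/2}$ |
| Muon | $\max\{d^{-1/2},E/d\}$ | $\max\{d^{-1/2},E/d\}$ |
| Sign descent | $\lVert v\rVert_1^{-2}$ | not studied |
| Centered Muon | $1$ | not applicable |

### 1.1. A noise-driven router

Fix a unit vector $v\in\mathbb R^d$. At each step $t=0,\dots,T-1$, the router sees $N$ fresh independent hidden states
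$$h_i=\sqrt{\rho d}\,v+\sqrt{1-\rho}\,\xi_i,\qquad \xi_i\sim\mathcal N(0,I-vv^\top).\tag{1}$$
Their norms are about $\sqrt d$, as after layer normalization, and their pairwise cosines are about $\rho$. Let $H$ and $\Xi$ have rows $h_i^\top$ and $\xi_i^\top$.

**Routing and gradient.** The initial router $P_0\in\mathbb R^{E\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries. Token $i$ has logits $z_i=P_th_i$ and selects the set $S_i$ of the $k$ largest. Its output is $\sum_{e\in S_i}\sigma(z_{ie})\mathrm{FFN}_e(h_i)$, with unnormalized sigmoid gates as in [6].

We assume that the $E$ expert outputs are orthonormal at each input, which idealizes independent wide experts. The loss gradient at each token's output is an independent standard Gaussian vector, as it is for a linear loss with random Gaussian labels. The router gradient is then
$$G_t=\Delta^\top H,\qquad \Delta_{ie}=c_{ie}\,\omega_{ie},\qquad c_{ie}=\mathbf 1[e\in S_i]\,\sigma'(z_{ie}),\tag{2}$$
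where the $\omega_{ie}$ are i.i.d. $\mathcal N(0,1)$.

**Optimizer.** With learning rate $\eta$ and weight decay $\gamma$ per step,
$$P_{t+1}=(1-\gamma)P_t-\eta O_t.\tag{3}$$
Throughout, *Muon* means $O_t=\mathrm{Ortho}(G_t)$, which replaces each nonzero singular value by one. This is the optimizer of [14, App. B] with momentum zero. *Row normalization* divides each nonzero row of $G_t$ by its norm.

The effective horizon is $\tau=\min\{T,1/\gamma\}$. We fix $k\ge1$, $\varepsilon\in(0,\frac12)$ and $K\ge1$, take $d$ large, and assume
$$\begin{gathered}k<E\le d^{1-\varepsilon},\qquad d\le N\le d^K,\qquad T\le d^K,\qquad 0<\rho\le1-\varepsilon,\\ 0\le\gamma\le\min\{\tfrac12,K\eta^2\},\qquad \eta^2\tau\le K.\end{gathered}\tag{4}$$
The second line keeps regularly updated rows at norm of order one.

### 1.2. Orthogonalization amplifies the shared direction (a one-step analysis)

Split the router and its update as
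$$b=\sqrt{\rho d}\,Pv,\qquad W=P(I-vv^\top),\qquad y=Ov.$$
Then $z_i=b+\sqrt{1-\rho}\,W\xi_i$, so $b$ acts as a bias common to all tokens. A Gaussian router puts a fraction $1/d$ of its squared norm on $v$. A Muon update can put far more there. The next statement allows any gates and experts, and needs only a random sign on each token's gradient.

**Proposition 1 (Mass on the shared direction)** *Let $h_1,\dots,h_N$ be unit vectors with $\langle h_i,v\rangle=\sqrt\rho>0$ and $|\langle h_i,h_j\rangle|\le2\rho$ for $i\ne j$. Let $\Delta_0\in\mathbb R^{N\times E}$ have rank $r\ge1$, let $\zeta$ be uniform on $\{\pm1\}^N$, and set $O=\mathrm{Ortho}(\Delta_0^\top\mathrm{diag}(\zeta)H)$. With probability at least $1/24$,*
$$\|Ov\|^2\ \ge\ \tfrac1{60}\min\{1,\rho r\}\ \ge\ \tfrac1{60}\min\{\rho,1/E\}\,\|O\|_F^2 .$$

**Proof** For an orthogonal projection $\Pi$ of rank $n\ge1$, the variable $\zeta^\top\Pi\zeta$ has mean $n$ and variance at most $2n$. The Paley–Zygmund inequality gives
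$$\Pr[\zeta^\top\Pi\zeta\ge n/2]\ge1/12.\tag{5}$$
Take $n=\min\{r,\lfloor1/\rho\rfloor\}$ orthonormal columns in the column space of $\Delta_0$, and let $q_i\in\mathbb R^n$ be the rows of this matrix. The row space of $X=\sum_i\zeta_iq_ih_i^\top$ lies in that of $O$, so $\|Ov\|\ge\|Xv\|/\|X\|_{\rm op}$.

By (5), $\|Xv\|^2\ge\rho n/2$ with probability at least $1/12$. Also
$$\mathbb E\|XX^\top-I\|_F^2=\sum_{i<j}\langle h_i,h_j\rangle^2\|q_iq_j^\top+q_jq_i^\top\|_F^2\le8\rho^2n^2\le8,$$
so $\|X\|_{\rm op}^2\le15$ with probability at least $23/24$. Finally, $\rho n\ge\frac12\min\{1,\rho r\}$ and $\|O\|_F^2\le r\le E$. ∎

## 2. Muon preserves balance only below a similarity threshold

Prop. 1 suggests that each bias accumulates a variance of order
$$R=\eta^2\tau\,\rho\,\theta\,d,\qquad \theta=\begin{cases}\min\{\rho,1/E\}&\text{for Muon,}\\ \rho&\text{for row normalization.}\end{cases}\tag{6}$$
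This is only a guide. Idle experts receive no gradient, and orthogonalization couples rows whose gradients have very different sizes. We show that $R$ nevertheless decides the outcome.

Let $u_e(t)$ be expert $e$'s share of the $kN$ assignments at step $t$. Let $m_t\ge k$ be the number of experts that receive at least one token.

**Proposition 2 (Threshold for balanced routing (Proof in App. A))** *Consider the model (1)–(4) with Muon or row normalization, and let $d\ge d_0(k,\varepsilon,K)$.*

*(a) If $R\ge d^{\varepsilon}$ and $\tau\ge Ed^{\varepsilon}$, then*
$$\frac1T\sum_{t<T}\mathbb E\Big[\frac{m_t-k}{E}\Big]\le d^{-\varepsilon/7}.$$

*(b) If $R\le d^{-\varepsilon}$ and $\rho\le d^{-\varepsilon}$, then with probability at least $1-1/d$,*
$$\max_{t<T}\max_e\,|E\,u_e(t)-1|\le d^{-\varepsilon/15}.$$

For fixed $E$, part (a) says that exactly $k$ experts take the whole batch at almost all steps. Which experts they are may change with time.

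**Interpretation.** The router moves by about its initial size when $\eta^2\tau\asymp1$. For Muon, $R\asymp1$ then means $\rho\asymp\rho_*=\max\{d^{-1/2},E/d\}$. With $E\le\sqrt d$, orthogonalizing the rows therefore gives the same threshold exponent as normalizing them. With more experts it gains a factor $E/\sqrt d$. Weight decay does not remove the collapse, since (a) covers $\gamma\asymp\eta^2$ and $T\gg1/\gamma$.

**Consequence for depth scaling.** For residual multiplier $\alpha$, the simplified recursion of [14, Eq. (13)] gives $\rho=\kappa_0L\alpha^2(1+O(L\alpha^2))$ when $L\alpha^2$ is small. Suppose that we use this value in (1), with $\kappa_0>0$. Then $\alpha=c/\sqrt L$ leaves $\rho$ at a positive constant, which lies in the collapsed regime for large $d$ however small $c$ is. The threshold becomes $L\alpha^2\approx\rho_*$. This reading depends on their recursion and is not a theorem about Transformers.

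## 3. Sign descent and centering can stay balanced where Muon collapses

Consider two other updates in (3). *Sign descent* uses $O=\mathrm{sign}(G)/\sqrt d$. This is Adam with its moving averages turned off [2], scaled to have unit rows. *Centered Muon* uses
$$O=\mathrm{Ortho}\big(\Delta^\top(H-\mathbf 1\bar h^\top)\big),$$
where $\bar h$ is the batch mean. The forward pass is unchanged. Centering is a classical device [9], and [15] shows that an auxiliary balancing loss also suppresses the shared direction.

**Proposition 3 (Balance beyond the Muon threshold (Proof in App. B))** *Assume (1)–(4), $\rho\le d^{-\varepsilon}$ and $d\ge d_0(k,\varepsilon,K)$. The conclusion of Prop. 2(b) holds for centered Muon. It holds for sign descent if also $\eta^2\tau\rho\|v\|_1^2\le d^{-\varepsilon}$.*

**An example that reverses the comparison with Adam.** Take $E=16$ and $k=2$, as in the experiments of [14]. Let $v$ be a coordinate vector, an extreme form of the dominant coordinates reported in [12]. Set
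$$\rho=d^{-1/4},\qquad N=T=d,\qquad\eta=d^{-1/2},\qquad\gamma=0,$$
and apply Props. 2 and 3 with $\varepsilon=1/4$. Tokens are asymptotically orthogonal, and the router starts balanced. Sign descent and centered Muon keep every share at $(1+o(1))/16$. Muon has $R=\sqrt d$, and leaves 14 experts idle at almost all steps.

**Limitations.** Props. 2 and 3 are asymptotic. They do not cover momentum, renormalized gates, informative gradients or hidden states that change during training. They therefore do not contradict the experiments of [14]. They show that orthogonalizing the router's update cannot by itself guarantee balance, even when $\rho\to0$.

## Appendix A. Proof of Prop. 2

Part 1 describes a single gradient. Parts 2 and 3 prove (a), and Parts 4 and 5 prove (b).

Constants $c,C>0$ depend only on $k,\varepsilon,K$. Unmarked matrix norms are operator norms, and $O_e,W_e$ denote rows. Put $\rho'=\rho/(1-\rho)\in[\rho,\rho/\varepsilon]$. When we study one step, we condition on the past, so that $P$ is fixed.

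A probability is *negligible* if it is $O(d^{-D})$ for every $D$. An event is *overwhelming* if its complement has negligible probability. As in random matrix theory, $X\prec Y$ means that $|X|\le d^\delta Y$ is overwhelming for every fixed $\delta>0$. All estimates are uniform, so we may intersect polynomially many of them.

We use the following standard results.

- **Gaussian matrices [3].** For $m\le n$, the $m$ singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$.
- **Matrix sign series [13].** For fixed $m\times n$ matrices and independent signs, $\Pr[\|\sum\zeta_iA_i\|\ge x]\le(m+n)e^{-x^2/(2V)}$, where $V=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$.
- **Matrix Bernstein [13].** For independent centered symmetric $n\times n$ matrices with $\|A_i\|\le M$, we have $\Pr[\|\sum A_i\|\ge x]\le2n\,e^{-x^2/(2V+2Mx/3)}$, where $V=\|\sum\mathbb EA_i^2\|$.
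- **Slepian's inequality [11].** Of two centered Gaussian vectors with the same variances, one with entrywise larger covariances has a stochastically smaller maximum.

The model has two symmetries. First, we may write $\Delta=\mathrm{diag}(\zeta)\Delta_0$, where $\Delta_0$ has the form (2) and the signs $\zeta_i$ are independent of $\Delta_0$ and the tokens. Second, negating column $e$ of $\omega$ negates $O_e$ and fixes the other rows. So, given the tokens, the rows of $O$ carry independent uniform signs.

We also use a martingale bound. Suppose $X_j$ is determined by steps $0,\dots,j$ and is symmetric given the earlier steps. Let $t_*$ be a stopping time of the router process. If $X_j\mathbf 1[j<t_*]\prec Y$ for a deterministic $Y$, then
$$\eta\sum_{j<t}(1-\gamma)^{t-1-j}X_j\mathbf 1[j<t_*]\prec\eta\sqrt\tau\,Y\qquad(t\le T).\tag{7}$$
Indeed, truncation at $d^\delta Y$ preserves symmetry, and Azuma's inequality applies with $\sum_{j<T}(1-\gamma)^{2j}\le\tau$.

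### Part 1: Geometry of one gradient

Choose an $E$-dimensional subspace $U\subset v^\perp$ containing the rows of $W$. Split $\xi_i=\xi_i^\parallel+\xi_i^\perp$ along $U$ and its orthogonal complement in $v^\perp$. The logits depend only on the $\xi_i^\parallel$, so $\Xi^\perp$ is independent of $(\Xi^\parallel,\Delta_0,\zeta)$.

Let $r=\operatorname{rank}\Delta$ and $\Lambda=\Delta^\top\Delta$. Let the columns of $Q_0\in\mathbb R^{N\times r}$ be an orthonormal basis of the column space of $\Delta_0$, and let $q_i$ be its rows. When $r=E$, take $Q_0=\Delta_0\Lambda^{-1/2}$. Define
$$Q=\mathrm{diag}(\zeta)Q_0,\qquad a=Q^\top\mathbf 1,\qquad Z=Q^\top\Xi/\sqrt d=Z^\parallel+Z^\perp.$$

**Lemma 4 (The token-specific part is nearly isometric)** *For every $P$, each of $\|Z^\parallel\|$, $\|Z^\perp Z^{\perp\top}-I\|$ and $\|ZZ^\top-I\|$ is $\prec\sqrt{E/d}$. For Muon and row normalization, $\langle O_e,W_f\rangle\prec\sqrt{E/d}\,\|W_f\|$.*

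**Proof** Given $Q$, the matrix $\sqrt d\,Z^\perp$ is standard Gaussian of size $r\times(d-1-E)$. This gives the second bound.

A union bound over at most $N^E$ sets shows that $\|\sum_{i\in I}\xi_i^\parallel\xi_i^{\parallel\top}\|\prec E$ simultaneously for all sets $I$ of $E$ tokens. The weights $\|q_i\|^2$ lie in $[0,1]$ and sum to at most $E$, so they are dominated by a convex combination of indicators of such sets. Hence
$$\Big\|\sum_i\|q_i\|^2\xi_i^\parallel\xi_i^{\parallel\top}\Big\|\prec E,\qquad\Big\|\sum_i\|\xi_i^\parallel\|^2q_iq_i^\top\Big\|\le\max_i\|\xi_i^\parallel\|^2\prec E.$$
The sign series bound for $\sqrt d\,Z^\parallel=\sum_i\zeta_iq_i\xi_i^{\parallel\top}$ gives the first bound. The third follows from $ZZ^\top=Z^\parallel Z^{\parallel\top}+Z^\perp Z^{\perp\top}$.

The row space of $G$ equals that of $X=\sqrt\rho\,av^\top+\sqrt{1-\rho}\,Z$, and $XX^\top\succeq\varepsilon ZZ^\top$. The row $O_e$ lies in this space and has norm at most one. Therefore $|\langle O_e,W_f\rangle|\le\|XW_f\|/\sigma_{\min}(X)$, and $\|XW_f\|\le\|Z^\parallel\|\|W_f\|$. ∎

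The biases and the Gram matrix $\Gamma=WW^\top$ evolve as
$$\begin{aligned}b_{t+1}&=(1-\gamma)b_t-\eta\sqrt{\rho d}\,y_t,\\ \Gamma_{t+1}&=(1-\gamma)^2\Gamma_t+\eta^2(O_tO_t^\top-y_ty_t^\top)-\eta(1-\gamma)(W_tO_t^\top+O_tW_t^\top).\end{aligned}\tag{8}$$

Call $P$ *bounded* if $\max_e\Gamma_{ee}\le K+2$, and let $t_*$ be the first time that this fails. By Lemma 4 and (7), it is overwhelming that $(\Gamma_t)_{ee}\le1+\eta^2\tau+o(1)$ for all $e$ and $t\le\min\{t_*,T\}$. Thus it is overwhelming that all of $P_0,\dots,P_T$ are bounded.

For a bounded router, Gaussian tails make the following event overwhelming:
$$\max_{i,e}|z_{ie}-b_e|\le w:=(\log d)^{3/4}.\tag{9}$$
Note that $e^{w}\prec1$.

### Part 2: Contested experts keep moving

Let $\mathcal F$ be the set of experts selected by all $N$ tokens. Let $\mathcal C$ be the set of *contested* experts, which are selected by some tokens but not all. Then $|\mathcal F|\le k$ and $m_t\le k+|\mathcal C|$. If $\mathcal C$ is nonempty, then $|\mathcal C|\ge2$. Rows of $O$ outside $\mathcal F\cup\mathcal C$ vanish.

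We must show that the heavily loaded experts in $\mathcal F$ do not absorb all of $y$. The next inequality does this without any assumption on the relative sizes of the rows.

**Lemma 5 (A determinant bound)** *For any $G\in\mathbb R^{E\times d}$, put $g=Gv$, $B=G-gv^\top$ and $y=\mathrm{Ortho}(G)v$. For $\mathcal S\subseteq[E]$, let $x_{\mathcal S}$ be the supremum of $(p^\top g)^2/\|B^\top p\|^2$ over $p$ supported on $\mathcal S$, with $0/0=0$. Let $\ell_e$ be the distance from $B_e$ to the span of the other rows of $B$. If $\ell_e>0$ for all $e\in\mathcal F$, then*
$$\sum_{e\notin\mathcal F}y_e^2\ \ge\ \frac1{1+x_{\mathcal F}}\prod_{e\in\mathcal F}\frac{\ell_e^2}{\|B_e\|^2}-\frac1{1+x_{[E]}}.$$

**Proof** The norm $\|y\|$ is the length of the projection of $v$ on the row space of $G$. Hence $1-\|y\|^2=1/(1+x_{[E]})$. It remains to bound $1-\|y_{\mathcal F}\|^2$ from below for nonempty $\mathcal F$.

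Write $O=\mathrm{Ortho}(G)=J^+G$, where $J=(GG^\top)^{1/2}$ and $J^+$ is its pseudoinverse. For each $e\in\mathcal F$, some vector in $v^\perp$ of norm $1/\ell_e$ is mapped by $G$ to the $e$-th coordinate vector. Collect these vectors as the columns of $V$. The coordinate vectors of $\mathcal F$ then lie in the range of $J$, and
$$O_{\mathcal F}O_{\mathcal F}^\top=I,\qquad O_{\mathcal F}V=(J^+)_{\mathcal{FF}}.$$
Since $J$ is positive definite on its range, $(J^+)_{\mathcal{FF}}\succeq(J_{\mathcal{FF}})^{-1}$. Also $(J_{\mathcal{FF}})^2\preceq(J^2)_{\mathcal{FF}}$. The rank-one determinant formula and Hadamard's inequality give
$$\det(O_{\mathcal F}V)^{-2}\le\det(G_{\mathcal F}G_{\mathcal F}^\top)=(1+x_{\mathcal F})\det(B_{\mathcal F}B_{\mathcal F}^\top)\le(1+x_{\mathcal F})\prod_{e\in\mathcal F}\|B_e\|^2.$$
On the other hand, $O_{\mathcal F}V=O_{\mathcal F}(I-vv^\top)V$. Cauchy–Binet, Cauchy–Schwarz and Hadamard's inequality give
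$$\det(O_{\mathcal F}V)^2\le\det(I-y_{\mathcal F}y_{\mathcal F}^\top)\det(V^\top V)\le(1-\|y_{\mathcal F}\|^2)\prod_{e\in\mathcal F}\ell_e^{-2}.$$
Multiplying the two displays gives the required bound. ∎

**Lemma 6 (Size of the bias increments)** *Let $P$ be bounded and $R\ge d^\varepsilon$. Let $\mathcal A$ be the event $|\mathcal C|\ge d^{-\varepsilon/6}E$. Then $\mathbb E\|y\|^2\le CE\theta$, and up to a negligible error,*
$$\Pr\big[\mathcal A\text{ and }\|y_{\mathcal C}\|^2\ge c\,\theta|\mathcal C|\big]\ge\Pr[\mathcal A]/24.$$

**Proof** Since $R\le K\rho^2d$, we have $\rho\ge c\,d^{(\varepsilon-1)/2}$. Negligible events therefore do not affect the bound on $\mathbb E\|y\|^2$.

Put $\delta_1=d^{\varepsilon/6}\sqrt{E/d}=o(1)$. By Lemma 4, it is overwhelming that for all $p\in\mathbb R^E$,
$$\|B^\top p\|^2=(1+O(\delta_1))(1-\rho)d\,\|\Delta p\|^2,\qquad p^\top g=\sqrt{\rho d}\,\mathbf 1^\top\Delta p.\tag{10}$$
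Let $\Pi_{\mathcal S}$ project on the span of the columns of $\Delta_0$ indexed by $\mathcal S$, and put $\pi_{\mathcal S}=\zeta^\top\Pi_{\mathcal S}\zeta$. Then (10) gives $x_{\mathcal S}=(1+O(\delta_1))\rho'\pi_{\mathcal S}$. The sets $\mathcal F$ and $\mathcal C$ are almost surely determined by $\Delta_0$.

*Row normalization.* Here $y_e^2=x_{\{e\}}/(1+x_{\{e\}})$ and $\mathbb E\pi_{\{e\}}\le1$, which gives the first claim. Given $\Delta_0$, by (5), the fraction of $e\in\mathcal C$ with $\pi_{\{e\}}\ge1/2$ has mean at least $1/12$. It is thus at least $1/24$ with probability at least $1/24$. Each such $e$ has $y_e^2\ge c\rho$.

*Muon.* On (10), $\|y\|^2\le\min\{1,2\rho'\pi_{[E]}\}$. Since $\mathbb E\pi_{[E]}\le E$, the first claim follows.

For the second, condition on the tokens and take $e\in\mathcal F$. Column $e$ of $\Delta$ is a nondegenerate Gaussian vector in $\mathbb R^N$, independent of the other columns. Since $|(\log\sigma')'|\le1$, on (9) its coordinate standard deviations differ by a factor of at most $e^{2w}$. The fraction of its squared norm in the span of the other columns is therefore $\prec E/N\le E/d$. By (10), $\ell_e^2/\|B_e\|^2\ge1-C\delta_1$. Lemma 5 now makes it overwhelming that
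$$\|y_{\mathcal C}\|^2\ge\frac1{1+\rho'\pi_{\mathcal F}}-\frac1{1+\rho'\pi_{[E]}}-C\delta_1.\tag{11}$$

Almost surely, each column in $\mathcal F$ lies outside the span of the others. So $\Pi_{[E]}-\Pi_{\mathcal F}$ has the same rank as the submatrix of $\Delta_0$ with columns $\mathcal C$. This rank is at least $|\mathcal C|/k$, because a basis of rows must cover every column and each row has at most $k$ nonzero entries.

Condition on $\Delta_0$ in $\mathcal A$. By (5) and Markov's inequality, with probability at least $1/24$,
$$\pi_{[E]}-\pi_{\mathcal F}\ge|\mathcal C|/(2k)\qquad\text{and}\qquad\pi_{\mathcal F}\le24k.$$
The difference of fractions in (11) is then at least $c\min\{1,\rho|\mathcal C|\}\ge c\theta|\mathcal C|$. The error is of smaller order, since on $\mathcal A$
$$\frac{\delta_1}{\theta|\mathcal C|}\le\frac{d^{\varepsilon/3}\sqrt{E/d}}{\min\{1,\rho E\}}\le Cd^{-\varepsilon/6}.$$
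This proves the second claim. ∎

### Part 3: Many experts cannot stay contested

Contested experts have nearly equal biases, and moving biases cannot stay close for long. We quantify this with a discrete form of the classical local-time argument based on Tanaka's formula.

Let $b_{(k)}\ge b_{(k+1)}$ be the $k$-th and $(k+1)$-th largest biases. On (9), an expert selected by some token has $b_e\ge b_{(k)}-2w$. An expert rejected by some token has $b_e\le b_{(k+1)}+2w$. Hence
$$|b_e-b_f|\le4w\qquad(e,f\in\mathcal C).\tag{12}$$

Define
$$\varphi(x)=\sqrt{x^2+16w^2}-4w,\qquad\Psi(b)=\sum_{e,f}\varphi(b_e-b_f).$$
The function $\varphi$ is convex and 1-Lipschitz, with $0\le\varphi(x)\le|x|$. For $|x|\le4w$ and $s\ge0$,
$$\tfrac12\big[\varphi(x+s)+\varphi(x-s)\big]-\varphi(x)\ge\frac{c\,s^2}{w+s}.\tag{13}$$
For $s\le4w$, this follows from $\varphi''\ge c/w$ on $[-8w,8w]$. For larger $s$, it follows from convexity in $s$.

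**Lower bound on growth.** Put $\lambda=\eta\sqrt{\rho d}$, so that $\lambda^2\theta=R/\tau$. Condition on the past, the tokens and all $|y_e|$. The signs of the $y_e$ are independent and uniform. By convexity, each pair contributes a nonnegative amount to the conditional mean of $\Psi(b_{t+1})-\Psi((1-\gamma)b_t)$.

For distinct $e,f\in\mathcal C$, we have $|y_e-y_f|\ge|y_e|$ with probability at least $1/2$. On (12), inequality (13) bounds the conditional mean from below by
$$c(|\mathcal C|-1)\frac{\lambda^2\|y_{\mathcal C}\|^2}{w+\lambda\|y_{\mathcal C}\|}.$$
For nonempty $\mathcal C$, this increases with $\|y_{\mathcal C}\|$. Apply Lemma 6, and recall that boundedness and (9) are overwhelming. Writing $\mathcal A_t$ for the event $\mathcal A$ at step $t$, we get
$$\mathbb E\Psi(b_{t+1})-\mathbb E\Psi((1-\gamma)b_t)\ge\frac{c\,d^{-\varepsilon/3}E^2R/\tau}{w+\sqrt{RE/\tau}}\Big(\Pr[\mathcal A_t]-\frac1d\Big).\tag{14}$$

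**Upper bound on growth.** Each $y_t$ has conditional mean zero. By (8) and Lemma 6,
$$\mathbb E\|b_t\|^2\le E\rho+C\lambda^2\tau E\theta\le CER.$$
Cauchy–Schwarz gives $\mathbb E\sum_{e,f}|b_{t,e}-b_{t,f}|\le CE^2\sqrt R$. This bounds $\mathbb E\Psi(b_T)$. It also gives $\mathbb E[\Psi(b_t)-\Psi((1-\gamma)b_t)]\le C\gamma E^2\sqrt R$. The left sides of (14) therefore sum over $t<T$ to at most
$$CE^2\sqrt R\,(1+\gamma T)\le2CE^2\sqrt R\,T/\tau.$$

**Combining.** The two bounds yield
$$\frac1T\sum_{t<T}\Pr[\mathcal A_t]\le\frac1d+Cd^{\varepsilon/3}\Big(\frac w{\sqrt R}+\sqrt{\frac E\tau}\Big)\le Cw\,d^{-\varepsilon/6}.$$
Since $(m_t-k)/E\le d^{-\varepsilon/6}+\mathbf 1[\mathcal A_t]$, part (a) follows. □

### Part 4: A regular router is balanced

Let $\nu_0=1$ and $\nu_{t+1}=(1-\gamma)^2\nu_t+\eta^2$. By (4), $1/(2K)\le\nu_t\le K+1$ for $t\le T$. Call $P_t$ *regular* if all entries of $b_t$ and $\Gamma_t-\nu_tI$ are at most $\delta_0=d^{-\varepsilon/7}$ in absolute value. A regular router is bounded.

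**Lemma 7 (Loads of a regular router)** *If $P$ is regular, then $\max_e|Eu_e-1|\le d^{-\varepsilon/15}$ is overwhelming.*

**Proof** After a common rescaling, a token's logit vector $z$ is Gaussian. Its means are $O(\delta_0)$, and its covariance is entrywise within $O(\delta_0)$ of the identity.

Fix a set $S$ of $k$ experts. We may restrict to $\|z_S\|_\infty\le\log d$ at negligible cost. There the density of $z_S$ is $1+O(\delta_0\log^2d)$ times the standard Gaussian density. Given $z_S$, the other logits have means $O(\delta_0\log d)$. Their centered version $X$ has covariance entrywise within $\delta'=C\delta_0$ of the identity.

Let $Y\sim\mathcal N(0,I_E)$. We apply Slepian's inequality twice.

- Add a common $\mathcal N(0,\delta')$ variable to $X$. Its covariances become nonnegative, so they dominate those of $Y_{S^c}$.
- Add the common variable to $Y_{S^c}$ instead. Its covariances become $\delta'$, so they dominate those of $X$.

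In each case, we equalize the variances by adding independent Gaussians of variance $O(\delta_0)$ to the coordinates. It is overwhelming that all added variables are $O(\sqrt{\delta_0}\log d)$.

Put $\delta''=C\sqrt{\delta_0}\log d$. Up to the density factor above and negligible errors, $\Pr[S_i=S]$ lies between the two numbers
$$\Pr\big[\min\nolimits_SY\pm\delta''>\max\nolimits_{S^c}Y\big].$$
Shifting the $k$ coordinates of $Y_S$ by $\delta''$ changes their density by a factor $1+O(\delta''\log d)$ outside a negligible event. Since $\binom Ek\le d^k$, the negligible errors can be absorbed, and
$$\Pr[S_i=S]=\big(1+O(\sqrt{\delta_0}\log^2d)\big)\Big/\binom Ek.$$
Sum over $S\ni e$. Chernoff's bound for the $N$ tokens adds a relative error $\prec\sqrt{E/N}\le d^{-\varepsilon/2}$. ∎

### Part 5: Regularity persists

**Lemma 8 (Update of a regular router)** *If $P$ is regular and $\rho\le d^{-\varepsilon}$, then for all $e,f$,*
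$$\begin{gathered}\big|\langle O_e,O_f\rangle-\mathbf 1[e=f]\big|+|\langle O_e,W_f\rangle|+|y_e|\prec d^{-\varepsilon/6},\\ \sqrt{\rho d}\,|y_e|\prec\sqrt{\rho\theta d}+d^{-\varepsilon/2}.\end{gathered}\tag{15}$$

**Proof** Lemma 4 handles $\langle O_e,W_f\rangle$. The updates are invariant under positive scaling, so we multiply $\Delta$ and $\Delta_0$ by $\sqrt{E/N}$.

Given the tokens, the mean of $\Lambda$ is a diagonal matrix $D^2$, with $D_e^2=(E/N)\sum_ic_{ie}^2$. Lemma 7, (9) and $e^{-|z|}/4\le\sigma'(z)\le1/4$ give $\|D\|+\|D^{-1}\|\prec1$. Truncate the $\omega_{ie}$ at $\log d$, which has a negligible effect. Matrix Bernstein then applies to the $N$ rank-one summands of $\Lambda$ with $M,V\prec E/N$, so
$$\|\Lambda-D^2\|\prec\sqrt{E/d}.$$
In particular, $r=E$ is overwhelming. After a further rescaling,
$$G=gv^\top+\Lambda^{1/2}Z,\qquad g=\sqrt{\rho'}\,\Delta^\top\mathbf 1.\tag{16}$$
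Given the tokens, the $g_e$ are independent $\mathcal N(0,\rho'D_e^2)$ variables, so $g_e\prec\sqrt\rho$.

Write $GG^\top=gg^\top+A$, and split $A=A^\parallel+A^\perp$ according to $Z=Z^\parallel+Z^\perp$. By Lemma 4,
$$\|A^\parallel\|\prec E/d,\qquad\|A-D^2\|+\|A^\perp-D^2\|\prec\sqrt{E/d}.$$
Thus $A$, $A^\perp$ and their inverses all have norm $\prec1$.

*Row normalization.* The entries of $GG^\top-D^2$ are $\prec\sqrt{E/d}+\rho$, and $y_e=g_e/\|G_e\|\prec\sqrt\rho$. This gives (15).

*Muon.* The matrix $G$ has full row rank, so $OO^\top=I$. The integral formula for the inverse square root and the Sherman–Morrison formula give
$$y=(A+gg^\top)^{-1/2}g=\frac2\pi\int_0^\infty\frac{(A+s^2)^{-1}g}{1+g^\top(A+s^2)^{-1}g}\,ds.\tag{17}$$

The matrix $A^\perp$ is a function of $\Delta_0$ and $\mathrm{diag}(\zeta)\Xi^\perp$, and this pair is independent of $\zeta$. Given the pair, $[(A^\perp+s^2)^{-1}g]_e$ is a linear form in $\zeta$ with variance at most $\rho'\|\Lambda\|\|(A^\perp+s^2)^{-1}\|^2$. Hoeffding's inequality yields
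$$(1+s^2)\,[(A^\perp+s^2)^{-1}g]_e\prec\sqrt\rho.$$
This holds simultaneously for all $s$. Indeed, with $x=1/(1+s^2)$, the matrix on the left is $(xA^\perp+(1-x)I)^{-1}$. Its Lipschitz constant on $[0,1]$ is $\prec1$, and $\|g\|\prec\sqrt{\rho E}$, so a grid of mesh $1/d$ suffices.

By the resolvent identity, uniformly in $s$,
$$\|(A+s^2)^{-1}g-(A^\perp+s^2)^{-1}g\|\prec\frac Ed\,\frac{\|g\|}{(1+s^2)^2}.$$
The reciprocal of the denominator in (17) is $\prec(1+s^2)/(1+s^2+\|g\|^2)$, also uniformly in $s$. Integrating gives
$$y_e\prec\sqrt{\frac{\rho}{1+\|g\|^2}}+\frac Ed\,\frac{\|g\|}{1+\|g\|^2}.$$

We also have $1+\rho E\prec1+\|g\|^2$. To see this, fix $\delta>0$. If $E\le d^\delta$, the left side is at most $2d^\delta$. Otherwise, it is overwhelming that a $\chi^2_E$ variable exceeds $E/2$, and we use $\|D^{-1}\|\prec1$. Therefore
$$y_e\prec\sqrt{\frac\rho{1+\rho E}}+\frac Ed\,\frac{\sqrt{\rho E}}{1+\rho E}.$$
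The first term is at most $\sqrt\theta\le d^{-\varepsilon/2}$. The second is at most $E/d$, and its product with $\sqrt{\rho d}$ is at most $\sqrt{E/d}$. This gives (15). ∎

**Combining.** Let $t_*$ be the first time at which $P_t$ is not regular. The entries of $b_0$ are $\prec\sqrt\rho$, and those of $\Gamma_0-I$ are $\prec d^{-1/2}$. Insert (15) into (8), and apply (7) to the terms that are linear in $O_t$. For all $t\le\min\{t_*,T\}$,
$$(\Gamma_t-\nu_tI)_{ef}\prec d^{-1/2}+(\eta^2\tau+\eta\sqrt\tau)\,d^{-\varepsilon/6},\qquad b_{t,e}\prec\sqrt\rho+\sqrt R+\eta\sqrt\tau\,d^{-\varepsilon/2}.$$
Under the hypotheses of (b), both right sides are $O(d^{-\varepsilon/6})$, which is polynomially smaller than $\delta_0$. Thus $t_*>T$ is overwhelming. Lemma 7 and a union bound over $t$ prove (b). □

## Appendix B. Centering and sign descent preserve regularity

Both updates have the row-sign symmetry of App. A. The last paragraph of that appendix uses only this symmetry, Lemma 7 and (15). To prove Prop. 3, it therefore suffices to verify (15) for a regular router, with $\theta=0$ for centered Muon and $\theta=\|v\|_1^2/d$ for sign descent. We keep the notation of (16), whose derivation does not depend on the optimizer.

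**Centered Muon.** We have $H-\mathbf 1\bar h^\top=\sqrt{1-\rho}\,(\Xi-\mathbf 1\bar\xi^\top)$, so $y=0$. The matrix being orthogonalized is a positive multiple of $\Lambda^{1/2}\tilde Z$, where
$$\tilde Z=Z-a\bar\xi^\top/\sqrt d.$$
Hoeffding's inequality gives $\|a\|\prec\sqrt E$. Also $\|\bar\xi\|\prec\sqrt{d/N}\le1$, so $\|\tilde Z-Z\|\prec\sqrt{E/d}$.

By Lemma 4, $\sigma_{\min}(\tilde Z)\ge1/2$ is overwhelming. On this event, $OO^\top=I$ and $|\langle O_e,W_f\rangle|\le2\|\tilde ZW_f\|\prec\sqrt{E/d}$. This proves (15).

**Sign descent.** The bound $|y_e|\le\|v\|_1/\sqrt d$ always holds, and gives the second line of (15).

For the first line, note that $\|D^{-1}\Lambda D^{-1}-I\|\prec\sqrt{E/d}$. So the orthogonal polar factor $V$ of $D^{-1}\Lambda^{1/2}$ satisfies $\|D^{-1}\Lambda^{1/2}-V\|\prec\sqrt{E/d}$. The pair $(V,Q)$ is independent of $\Xi^\perp$. We can therefore complete $\sqrt d\,VZ^\perp$ to a standard Gaussian matrix $Y\in\mathbb R^{E\times d}$ by adding independent components in $U\oplus\mathbb Rv$. By (16) and Lemma 4,
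$$\sqrt d\,D^{-1}G=Y+\chi,\qquad\|\chi_e\|^2\prec\rho d+E\le2d^{1-\varepsilon}.$$

The signs of $G_{ej}$ and $Y_{ej}$ can differ only if $|Y_{ej}|\le d^{-\varepsilon/3}$ or $|\chi_{ej}|\ge d^{-\varepsilon/3}$. In each row, the number of such coordinates is $\prec d^{1-\varepsilon/3}$. Consequently,
$$\big\|O_e-\mathrm{sign}(Y_e)/\sqrt d\big\|\prec d^{-\varepsilon/6}.$$
The vectors $\mathrm{sign}(Y_e)/\sqrt d$ have unit norm and independent uniform signs. By Hoeffding's inequality, their inner products with each other, with $v$ and with each $W_f$ are $\prec d^{-1/2}$. This proves the first line of (15), and with it Prop. 3. □
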